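# Polylogarithmic splitting iterations for a class of complex symmetric linear systems with noncommuting parts

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $W$ and $T$ be real symmetric matrices, with $W$ positive definite and $T$ positive semidefinite. The modified HSS (MHSS) method solves $(W+\mathrm iT)x=b$ by means of solves with $\alpha I+W$ and $\alpha I+T$. Its convergence bound gives $O(\sqrt\kappa)$ solves per digit, where $\kappa$ is the condition number of $W$. From the same solves we build two new iterations, which we analyze in exact arithmetic without assuming commutativity. The first needs $O(\log\kappa)$ solves per digit when two matrix inequalities hold with fixed constants: subadditivity of the Yosida approximations, and a bound on fractional powers. The second requires only the former inequality, which holds whenever $W$ and $T$ are spectrally equivalent to commuting matrices. It needs $O((\log\kappa)^p)$ solves per digit, with $p$ depending on the constant in that inequality. Both results extend to any fixed number of summands. In particular, $O(\log(1/h))$ sweeps of line solves per digit suffice for finite difference Dirichlet problems on bounded Lipschitz domains in any dimension, with uniformly elliptic, diagonal, Lipschitz coefficients.

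**Keywords** Complex symmetric matrix · Splitting iteration · Alternating direction method · Noncommuting matrices · Convergence analysis · Preconditioning

**Mathematics Subject Classification** 65F10 · 65F08 · 65N22 · 47A63

## 1 Introduction

This paper concerns linear systems

$$Ax=b,\qquad A=W+\mathrm iT\in\mathbb C^{n\times n},\tag{1}$$

in which $W$ is real symmetric positive definite and $T$ is real symmetric positive semidefinite. The case $T=0$ is allowed. Bai, Benzi and Chen [5] adapted the Hermitian and skew-Hermitian splitting (HSS) method [7] to this class as follows.

**The MHSS iteration method.** Given $\alpha>0$ and $x^{(0)}$, compute

$$\begin{cases}(\alpha I+W)x^{(k+\frac12)}=(\alpha I-\mathrm iT)x^{(k)}+b,\\ (\alpha I+T)x^{(k+1)}=(\alpha I+\mathrm iW)x^{(k+\frac12)}-\mathrm ib.\end{cases}\tag{2}$$

Each sub-system is real and involves only one of $W$ and $T$. This is attractive when the two matrices have different structures, for instance when $W$ is diagonalized by a fast transform and $T$ is diagonal. The drawback is the iteration count. With the best $\alpha$, the bound in [5] gives $O(\sqrt{\kappa(W)})$ steps per digit. Counts independent of $\kappa(W)$ are obtained in [3,6] by solving with combinations such as $W+T$, in which the separate structures are lost.

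The square root is a familiar barrier. It reappears in the accelerated splitting methods of [11]. For positive definite systems it is unavoidable with matrix-vector products [12], and for general sums of two matrices it persists for span-type methods that may solve with each summand [1]. A faster method must therefore exploit some relation between the summands.

The classical relation is commutativity. It allows the alternating direction implicit (ADI) method [17], with a cycle of shifts, to gain a digit in $O(\log\kappa)$ steps. For difference equations, however, it essentially requires a rectangle and separable coefficients [8]. Without it, Pearcy [18] proved convergence of sufficiently long monotone cycles, and Widlund [21] proved fast convergence for certain smooth problems on rectangles. One may also precondition with an explicitly known commuting pair [13]. We know of no general logarithmic or polylogarithmic bound for methods that use shifted solves with the noncommuting summands themselves.

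We prove such bounds here. To treat MHSS and ADI together, let

$$S:=W+T=A_1+\dots+A_d,\qquad d\ge2,\tag{3}$$

with each $A_j$ real symmetric positive semidefinite. A *split solve* is a solve with one matrix $\alpha I+A_j$, $\alpha>0$. The *MHSS splitting* is $A_1=W$, $A_2=T$. We assume that bounds

$$0<\mu\le\lambda_{\min}(S),\qquad L\ge\|A_1+\dots+A_{d-1}\|_2,\qquad \kappa:=L/\mu\ge2$$

are known. For the MHSS splitting we can take $\kappa=\max\{2,\kappa(W)\}$, whatever the size of $T$. Put

$$\varphi_\alpha(x)=\frac{\alpha x}{\alpha+x},\qquad Y_\alpha=\sum_{j=1}^d\varphi_\alpha(A_j)=d\alpha I-\alpha^2\sum_{j=1}^d(\alpha I+A_j)^{-1}.$$

The matrix $\varphi_\alpha(A_j)$ is the Yosida approximation of $A_j$, and a product with $Y_\alpha$ costs $d$ split solves. With $\preceq$ denoting the Loewner order, our hypotheses are

$$\varphi_\alpha(S)\preceq\chi Y_\alpha\quad\text{for all }\alpha>0,\tag{H1}$$

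$$\sum_{j=1}^dA_j^{1+s}\preceq\rho S^{1+s},\tag{H2}$$

with known constants $\chi,\rho\ge1$ and $0<s\le1$. Commuting summands satisfy both with $\chi=\rho=1$. For fixed $d$, and in exact arithmetic, we show the following.

- Under (H1) and (H2), $O(\log\kappa)$ split solves per digit suffice, with a constant depending on $\chi,\rho,s$ (Theorem 2.1). No linear method with prescribed coefficients achieves a better order (Proposition 2.2).
- Under (H1) alone, $O((\log\kappa)^p)$ split solves per digit suffice, where $p$ and the constant depend on $\chi$ (Theorem 2.2).
- For diagonal, uniformly elliptic difference operators on bounded Lipschitz domains, (H1) holds uniformly in the mesh size, with no smoothness of the coefficients. So does (H2) if the coefficients are Lipschitz. Absorbing Lipschitz inclusions of arbitrary strength may be added (Theorem 4.1).

The new iterations differ from (2) and from the Peaceman–Rachford recurrence. Indeed, under (H1) alone, a monotone cycle of shifts in (2) that works for commuting matrices can diverge (Proposition 2.3).

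Several ingredients come from elsewhere. Sums of Yosida approximations appear in [2], and averages of resolvents in [16]. Condition (H1) is an instance of $K$-closedness in interpolation theory [19], and conditions like (H2) are used for Trotter product formulas [15]. Our first method has the form of a V-cycle with noninherited quadratic forms [9,10], although all its levels act on the same space. The second borrows polynomial stabilization from [4].

Section 2 describes and analyzes the methods, and Sect. 3 comments on their implementation. Section 4 verifies the hypotheses for model problems. Section 5 lists some remaining questions.

## 2 The splitting iteration methods

### 2.1 Preliminaries and the outer iteration

We write $\|\cdot\|$ for the Euclidean norm and $\|u\|_X^2=u^*Xu$ for $X\succeq0$. We use the Löwner–Heinz theorem: $0\preceq X\preceq X'$ implies $X^t\preceq X'^{\,t}$ for $0<t\le1$. Completing the square gives

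$$\alpha\|u-v\|^2+\|v\|_X^2=\|u\|^2_{\varphi_\alpha(X)}+\|v-\alpha(\alpha I+X)^{-1}u\|^2_{\alpha I+X}.\tag{4}$$

Thus $\|u\|^2_{\varphi_\alpha(X)}$ is the minimum of the left side over $v$, and $\varphi_\alpha$ preserves the Loewner order. For $x\ge0$ and $c\ge1$,

$$\tfrac12\min\{\alpha,x\}\le\varphi_\alpha(x)\le\min\{\alpha,x\},\qquad \varphi_\alpha(cx)\le c\varphi_\alpha(x),\qquad \varphi_\alpha\le\varphi_{c\alpha}\le c\varphi_\alpha .$$

Consequently, for $\alpha\le\beta$,

$$0\prec Y_\alpha\preceq Y_\beta\preceq S,\qquad Y_\alpha\preceq d\,\varphi_\alpha(S)\prec d\alpha I.\tag{5}$$

The following criteria help to verify the hypotheses.

**Proposition 2.1**

(a) *Suppose that $A_1^0,\dots,A_d^0$ satisfy (H1) with constant $\chi_0$, and that $A_j^0\preceq A_j\preceq cA_j^0$ for all $j$. Then (H1) holds for the $A_j$ with $\chi=c\chi_0$. If the $A_j^0$ commute, one can take $\chi_0=1$.*

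(b) *Suppose that $Q:=(\sum_jA_j^2)^{1/2}\preceq\gamma S$, with $\gamma\ge1$. Then (H2) holds with $s=1/(4\gamma\sqrt d)$ and $\rho=4\gamma^2d^{3/2}$.*

*Proof* (a) With $S^0=\sum_jA_j^0$, we have

$$\varphi_\alpha(S)\preceq c\,\varphi_\alpha(S^0)\preceq c\chi_0\sum_j\varphi_\alpha(A_j^0)\preceq c\chi_0Y_\alpha.$$

The last assertion is the scalar subadditivity of $\varphi_\alpha$.

(b) We use Šneĭberg's extrapolation argument [20]. Since $S^2\preceq dQ^2$, the three lines theorem bounds the norm of $F(z)=Q^{z-1/2}SQ^{-z-1/2}$ by $\sqrt d$ on the strip $|\operatorname{Re}z|\le\frac12$. The Schwarz lemma then gives

$$\|F(s/2)-F(0)\|\le2\sqrt d\,s=1/(2\gamma).$$

As $F(0)\succeq\gamma^{-1}I$, it follows that $\|F(s/2)^{-1}\|\le2\gamma$. Also $S\preceq\sqrt d\,Q$, so $Q^{s-1}\preceq\sqrt d\,S^{s-1}$. Hence

$$\|Q^{(1+s)/2}u\|^2\le4\gamma^2\|Q^{(s-1)/2}Su\|^2\le4\gamma^2\sqrt d\,\|u\|^2_{S^{1+s}}.$$

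Finally, $A_j^2\preceq Q^2$ implies $A_j^{1+s}\preceq Q^{1+s}$. Summing over $j$ gives (H2). □

We also need a form of the auxiliary space lemma; see [22].

**Lemma 2.1** *Let $K,K_1,K_2$ be real symmetric positive definite, let $P$ be real, and suppose that*

$$K\preceq K_1,\qquad P^TKP\preceq a_1K_2,\qquad (I-P)^TK_1(I-P)+K_2\preceq a_2K.$$

*Then $C=K_1^{-1}+PK_2^{-1}P^T$ satisfies $a_2^{-1}K^{-1}\preceq C\preceq(1+a_1)K^{-1}$.*

*Proof* The upper bound follows from $K_1^{-1}\preceq K^{-1}$ and $\|K^{1/2}PK_2^{-1/2}\|^2\le a_1$. For the lower bound, let $x=K^{-1}f$. By the Cauchy–Schwarz inequality,

$$\|f\|^2_{K^{-1}}=f^T(I-P)x+(P^Tf)^Tx\le\sqrt{a_2}\,\|f\|_C\|x\|_K=\sqrt{a_2}\,\|f\|_C\|f\|_{K^{-1}}.\qquad\square$$

Both of our methods use the same outer loop.

**The outer iteration.** Let $\beta\ge L$, and let $B$ be a real symmetric matrix with

$$Y_\beta^{-1}\preceq B\preceq3Y_\beta^{-1}.\tag{6}$$

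Put $R=(\beta I+A_d)^{-1}$ and $C=\frac1{15}(R+\beta^2RBR)$. Given $x^{(0)}$, compute

$$x^{(k+1)}=x^{(k)}+\tfrac{1-\mathrm i}2\,C\,(b-Ax^{(k)}).$$

**Lemma 2.2** *The errors of the outer iteration satisfy $\|e^{(k)}\|_S\le\sqrt{15}\,(29/30)^{k/2}\|e^{(0)}\|_S$.*

*Proof* We apply Lemma 2.1 with $K=S$, $K_1=R^{-1}$, $K_2=Y_\beta$ and $P=\beta R$. Let $X=S-A_d$. Since $X\preceq\beta I$, we have $K\preceq K_1$ and $X\preceq2\sum_{j<d}\varphi_\beta(A_j)$. By (4),

$$\|Pw\|_S^2\le2\|w\|_X^2+2\beta\|w-Pw\|^2+\|Pw\|^2_{A_d}\le4\|w\|^2_{Y_\beta}.$$

Furthermore,

$$(I-P)K_1(I-P)+Y_\beta=A_d-\varphi_\beta(A_d)+Y_\beta\preceq S.$$

So $a_1=4$ and $a_2=1$, and (6) yields $\frac1{15}S^{-1}\preceq C\preceq S^{-1}$.

For complex $e$ we have $\operatorname{Re}\big((1-\mathrm i)e^*Ae\big)=\|e\|_S^2$. We also have $\|Ae\|_{S^{-1}}\le\|e\|_S$, because

$$|v^*Ae|\le\|v\|_W\|e\|_W+\|v\|_T\|e\|_T\le\|v\|_S\|e\|_S.$$

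Therefore

$$\big\|e-\tfrac{1-\mathrm i}2CAe\big\|^2_{C^{-1}}=\|e\|^2_{C^{-1}}-\|e\|_S^2+\tfrac12\|Ae\|_C^2\le\|e\|^2_{C^{-1}}-\tfrac12\|e\|_S^2\le\tfrac{29}{30}\|e\|^2_{C^{-1}}.$$

The claim follows from $S\preceq C^{-1}\preceq15S$. □

It remains to apply a matrix satisfying (6) with few split solves.

### 2.2 The sweep method

Let $J=\lceil\log_2\kappa\rceil$ and $\alpha_k=2^k\mu$ for $0\le k\le J$. In this subsection $Y_k$ stands for $Y_{\alpha_k}$.

**The sweep preconditioner.** Fix an integer $m\ge1$. To compute $y=B_kf$, start from $y=0$ and proceed as follows.

1. Repeat $m$ times: $y\leftarrow y+(f-Y_ky)/(d\alpha_k)$.
2. If $k>0$, set $y\leftarrow y+B_{k-1}(f-Y_ky)$.
3. Repeat the update of step 1 another $m$ times.

The error matrix of one update is the average of the scaled resolvents,

$$G_k=I-\frac{Y_k}{d\alpha_k}=\frac1d\sum_j\alpha_k(\alpha_kI+A_j)^{-1}.$$

With $B_{-1}=0$, we therefore have

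$$B_k=(I-G_k^{2m})Y_k^{-1}+G_k^mB_{k-1}G_k^m.\tag{7}$$

The two hypotheses combine into an approximation property.

**Lemma 2.3** *Under (H1) and (H2), for every $\alpha>0$,*

$$Y_\alpha^{-1}-S^{-1}\preceq c\,\alpha^{-s}Y_\alpha^{s-1},\qquad c=6d^2\rho\chi.\tag{8}$$

*Proof* Write $Y=Y_\alpha$. Subscripts 1 and 2 will denote the components of a vector in the spectral subspaces of $S$ for $(0,\alpha]$ and $(\alpha,\infty)$. Given a real vector $f$, set

$$u=S^{-1}f_1,\qquad r=f-Yu,\qquad \vartheta=\alpha^{-s}\|f_1\|^2_{S^{s-1}}=\alpha^{-s}\|u\|^2_{S^{1+s}}.$$

The scalar inequalities $x-\varphi_\alpha(x)\le\alpha^{-s}x^{1+s}$ and $\varphi_\alpha(x)^2\le\alpha^{1-s}x^{1+s}$, together with (H2), give

$$\|u\|^2_{S-Y}\le\rho\vartheta,\qquad\|Yu\|^2\le d\rho\alpha\vartheta.$$

Expanding $\|r\|^2_{Y^{-1}}$ shows that

$$\|f\|^2_{Y^{-1}}=\|f_1\|^2_{S^{-1}}+\|u\|^2_{S-Y}+\|r\|^2_{Y^{-1}}.$$

By (H1), $Y^{-1}\preceq\chi(S^{-1}+\alpha^{-1}I)$, so

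$$\|r\|^2_{Y^{-1}}\le2\chi\big(\|r_1\|^2_{S^{-1}}+\alpha^{-1}\|r_2\|^2\big).$$

Here $r_1=((S-Y)u)_1$ and $0\preceq S-Y\preceq S$, which gives $\|r_1\|^2_{S^{-1}}\le\|u\|^2_{S-Y}$. Also $\|r_2\|^2\le2\|f_2\|^2+2\|Yu\|^2$. Collecting these bounds, we get

$$\|f\|^2_{Y^{-1}}-\|f\|^2_{S^{-1}}\le6d\rho\chi\big(\vartheta+\alpha^{-1}\|f_2\|^2\big)\le6d\rho\chi\,\alpha^{-s}\|f\|^2_{\varphi_\alpha(S)^{s-1}}.$$

By (5) and the Löwner–Heinz theorem, $\varphi_\alpha(S)^{s-1}\preceq d\,Y^{s-1}$. □

**Theorem 2.1** *Assume (H1) and (H2). With $c$ as in (8), put*

$$\eta=\frac c{1-2^{-s}},\qquad\eta'=\tfrac14(4\eta)^{1/s},$$

*and let $m\ge2d\eta'$. Then*

$$\tfrac34Y_k^{-1}\preceq B_k\preceq2Y_k^{-1},\qquad 0\le k\le J.$$

*Consequently, for $0<\varepsilon\le\frac12$, the outer iteration with $\beta=\alpha_J$ and $B=\frac43B_J$ reduces the $S$-norm of the error in (1) by the factor $\varepsilon$ with*

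$$O\big(dm\,\log\kappa\,\log(1/\varepsilon)\big)$$

*split solves and $O(\log(1/\varepsilon))$ products with $A$. The implied constants are absolute.*

*Proof* We begin with the lower bound. By (H1), $Y_0\succeq\mu I/(2\chi)$. Since $\eta'\ge\eta\ge\chi$, we get $G_0^{2m}\preceq e^{-m/(d\chi)}I\preceq\frac14I$. This proves the case $k=0$. If $B_{k-1}\succeq\frac34Y_{k-1}^{-1}$, then $B_{k-1}\succeq\frac34Y_k^{-1}$ by (5), and (7) gives $B_k\succeq\frac34Y_k^{-1}$.

For the upper bound we strengthen the induction hypothesis by a negative term, which will absorb the error in (8). Let

$$\psi(x)=1-\eta x^s+\eta'x.$$

Then $\psi\ge\frac34$ on $[0,\infty)$. This is clear when $4\eta x^s\le1$, and otherwise $4\eta'x=(4\eta x^s)^{1/s}\ge4\eta x^s$. We claim that

$$B_k\preceq2Y_k^{-1}\psi(Y_k/\alpha_k)=2\big(Y_k^{-1}-\eta\alpha_k^{-s}Y_k^{s-1}+\eta'\alpha_k^{-1}I\big).\tag{9}$$

For $k=0$, both (9) and the asserted upper bound follow from $B_0\preceq Y_0^{-1}$.

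Assume (9) for $k-1$. Apply (8) at $\alpha_{k-1}$, and use $S^{-1}\preceq Y_k^{-1}$ and $\eta-c=2^{-s}\eta$. This gives

$$B_{k-1}\preceq2\big(Y_k^{-1}-\eta\alpha_k^{-s}Y_{k-1}^{s-1}+2\eta'\alpha_k^{-1}I\big).$$

By the Löwner–Heinz theorem, $Y_{k-1}^{s-1}\succeq Y_k^{s-1}$. We may therefore replace $Y_{k-1}$ by $Y_k$ on the right. Substituting into (7), we obtain $B_k\preceq Y_k^{-1}\Psi(Y_k/\alpha_k)$, where for $0<x<d$

$$\Psi(x)=1-g(x)+2g(x)\big(\psi(x)+\eta'x\big),\qquad g(x)=(1-x/d)^{2m}.$$

Now $1/g\ge1+2mx/d\ge1+4\eta'x$, that is, $1-g\ge4\eta'xg$. Hence

$$2\psi-\Psi=(1-g)(2\psi-1)-2\eta'xg\ge0,$$

which proves (9) for $k$. Since $\psi\le1+\eta'x$, we also get $\Psi\le1+g(1+4\eta'x)\le2$. Thus $B_k\preceq2Y_k^{-1}$.

It follows that $\frac43B_J$ satisfies (6). Applying it costs at most $d(2m+1)(J+1)$ split solves, and Lemma 2.2 completes the proof. □

### 2.3 The nested method

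Without (H2), a change of shift may cost a constant factor. Over $\log_2\kappa$ changes this would amount to a power of $\kappa$. We avoid the accumulation by bisecting the range of shifts at its geometric mean, which leads to a recursion of depth about $\log_2\log_2\kappa$. Each stage carries an approximate inverse and an approximate minimizer for (4).

For $0<\alpha<\beta$, put $K=\alpha I+Y_\beta$. A pair of real matrices $(B,P)$ is *admissible for* $[\alpha,\beta]$ if $B$ is symmetric, $\frac12K^{-1}\preceq B\preceq\frac32K^{-1}$, and

$$\alpha\|u-Pu\|^2+\|Pu\|^2_{Y_\beta}\le2\|u\|^2_{\varphi_\alpha(Y_\beta)}\quad\text{for all }u.\tag{10}$$

**Lemma 2.4** *Let $C$ be symmetric positive definite, and let $P_0$ satisfy (10) with a constant $a\ge4$ in place of 2. Let $\pi$ be a real polynomial with $\pi(0)=1$ and $|\pi|\le a^{-1/2}$ on the spectrum of $CK$. Then the following pair is admissible for $[\alpha,\beta]$:*

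$$B=\big(I-\pi(CK)\big)K^{-1},\qquad P=P_0+B(\alpha I-KP_0).\tag{11}$$

*Proof* The matrix $B$ is symmetric, and $I-BK=\pi(CK)$ has $K$-norm at most $a^{-1/2}\le\frac12$. This gives the bounds on $B$. By (4),

$$\|(P_0-\alpha K^{-1})u\|_K^2\le(a-1)\|u\|^2_{\varphi_\alpha(Y_\beta)}.$$

Since $P-\alpha K^{-1}=(I-BK)(P_0-\alpha K^{-1})$, the same bound holds for $P$ with $(a-1)/a$ in place of $a-1$. A second use of (4) gives (10). □

**Lemma 2.5** *Assume (H1), and let $2\alpha\le\sigma<\beta$. Let $(B_+,P_+)$ be admissible for $[\sigma,\beta]$, and let $(B_-,P_-)$ be admissible for $[\alpha,\sigma]$. Put*

$$C=B_++P_+B_-P_+^T,\qquad P_0=P_+P_-.\tag{12}$$

*Then the spectrum of $CK$ lies in $[\frac16,\frac92\chi]$, and $P_0$ satisfies (10) with constant $4\chi$.*

*Proof* By (5) and (H1), $\varphi_\sigma(Y_\beta)\preceq\varphi_\sigma(S)\preceq\chi Y_\sigma$. Hence, for all $u$ and $w$,

$$\begin{aligned}\alpha\|u-P_+w\|^2+\|P_+w\|^2_{Y_\beta}&\le2\alpha\|u-w\|^2+\sigma\|w-P_+w\|^2+\|P_+w\|^2_{Y_\beta}\\&\le2\chi\big(\alpha\|u-w\|^2+\|w\|^2_{Y_\sigma}\big).\end{aligned}\tag{13}$$

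Taking $w=P_-u$ and using $\varphi_\alpha(Y_\sigma)\preceq\varphi_\alpha(Y_\beta)$ proves the assertion about $P_0$.

Next we apply Lemma 2.1 with $K_1=\sigma I+Y_\beta$, $K_2=\alpha I+Y_\sigma$ and $P=P_+$. Clearly $K_2\preceq K\preceq K_1$. Setting $u=0$ in (13) gives $a_1=2\chi$. By (4) and the admissibility of $P_+$,

$$\begin{aligned}\|x-P_+x\|^2_{K_1}&\le2\|x-\sigma K_1^{-1}x\|^2_{K_1}+2\|\sigma K_1^{-1}x-P_+x\|^2_{K_1}\\&\le2x^T\big(Y_\beta^2K_1^{-1}+\varphi_\sigma(Y_\beta)\big)x=2\|x\|^2_{Y_\beta}.\end{aligned}$$

Thus $a_2=3$. Replacing $K_1^{-1}$ and $K_2^{-1}$ by $B_+$ and $B_-$ gives

$$\tfrac16K^{-1}\preceq C\preceq\tfrac32(1+2\chi)K^{-1}\preceq\tfrac92\chi K^{-1}.\qquad\square$$

Recall that on a positive interval with endpoint ratio $\tau$, the Chebyshev polynomial of degree $m$, normalized to be 1 at the origin, is bounded by $2e^{-2m/\sqrt\tau}$. For the rest of this subsection let

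$$m=\big\lceil1.3\sqrt\chi\,\ln(16\chi)\big\rceil.\tag{14}$$

For $\tau\le27\chi$ the bound is then at most $(4\chi)^{-1/2}$.

**The nested preconditioner.** For an interval with $\beta/\alpha=2^{2^r}$, define $(B,P)$ by (11), with the following choices.

1. If $r=0$, take $C=\alpha^{-1}I$ and $P_0=I$. Let $\pi$ be the normalized Chebyshev polynomial for $[1,1+2d]$ of least degree that is bounded there by $(1+2d)^{-1/2}$.
2. If $r>0$, take $\sigma=\sqrt{\alpha\beta}$ and define $C$ and $P_0$ by (12), using the pairs for $[\alpha,\sigma]$ and $[\sigma,\beta]$. Let $\pi$ be the normalized Chebyshev polynomial of degree $m$ for $[\frac16,\frac92\chi]$.

**Theorem 2.2** *Assume (H1). Let $m$ be given by (14), and put $p=\log_2(6m)$. For $0<\varepsilon\le\frac12$, the $S$-norm of the error in (1) can be reduced by the factor $\varepsilon$ with*

$$O\big(m^2(\log_2\kappa)^p\log(1/\varepsilon)\big)$$

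*split solves and $O(\log(1/\varepsilon))$ products with $A$. The implied constants depend only on $d$. As $\chi\to\infty$, we have $p=(\frac12+o(1))\log_2\chi$.*

*Proof* For $r=0$, (5) gives $\alpha I\preceq K\preceq(1+2d)\alpha I$ and $Y_\beta\preceq(1+2d)\varphi_\alpha(Y_\beta)$. So Lemma 2.4 applies with $a=1+2d$. By Lemmas 2.4 and 2.5 and induction, every pair in the recursion is admissible.

Let $n_r$ be the largest number of products with matrices $Y_\bullet$ needed to apply one of $B,P,P^T$ at height $r$. The number $n_0$ depends only on $d$. For $r>0$, a product with $C$ makes four calls to height $r-1$, and a product with $P_0$ or $P_0^T$ makes two. A product with $B$ uses $C$ exactly $m$ times and $K$ exactly $m-1$ times. Each of $P$ and

$$P^T=P_0^T(I-KB)+\alpha B$$

needs one product with $B$, one with $K$, and one with $P_0$ or $P_0^T$. Therefore

$$n_r\le(4m+2)n_{r-1}+m\le6m\,n_{r-1}.$$

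Take $r=\lceil\log_2\log_2\kappa\rceil$, $\alpha=\mu$ and $\beta=2^{2^r}\mu\ge L$. Then $n_r\le6mn_0(\log_2\kappa)^p$.

By (H1), $Y_\beta\succeq\mu I/(2\chi)$, so $Y_\beta\preceq K\preceq3\chi Y_\beta$. Hence the spectrum of $BY_\beta$ lies in $[1/(6\chi),3/2]$. Let $\pi$ be the normalized Chebyshev polynomial of degree $m$ for this interval. Then

$$2\big(I-\pi(BY_\beta)\big)Y_\beta^{-1}$$

satisfies (6) and can be applied with at most $2dmn_r$ split solves. Lemma 2.2 completes the proof. □

Combining Theorem 2.2 with Proposition 2.1(a) gives the following statement about the sub-systems in (2).

**Corollary 2.1** *Suppose that $W_0\preceq W\preceq\chi W_0$ and $T_0\preceq T\preceq\chi T_0$ for some commuting real symmetric matrices $W_0,T_0\succeq0$, and let $\kappa=\max\{2,\kappa(W)\}$. Then (1) can be solved with $O((\log\kappa)^p)$ solves per digit with matrices $\alpha I+W$ and $\alpha I+T$. The exponent and the implied constant depend only on $\chi$. The method does not use $W_0$ or $T_0$.*

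### 2.4 Two limitations

Consider the MHSS splitting. By a *fixed linear method* we mean a prescribed sequence of split solves and products with $W$ or $T$. Each operation is applied to a prescribed linear combination of $b$ and earlier results, and the output is another such combination. Both methods above are of this type when $x^{(0)}=0$. A standard rank argument shows that the order $\log\kappa$ in Theorem 2.1 cannot be lowered within this class, even for $\chi=\rho=1$.

**Proposition 2.2** *Suppose that a fixed linear method with $N$ operations has relative error at most $\frac12$ for all scalar problems with $W,T\in[1,\kappa]$. Then $N\ge\lfloor\log_{100}\kappa\rfloor$.*

*Proof* For $W=x$ and $T=y$, the output is $r(x,y)b$. By induction on $N$, the function $r$ is a polynomial of degree at most $N$ in $x$, divided by a product $q_1(x)q_2(y)$.

Let $x_k=100^k$ for $0\le k\le\log_{100}\kappa$. The matrix with entries $\sqrt{x_kx_l}\,r(x_k,x_l)$ has rank at most $N+1$. Its diagonal entries have modulus at least $1/(2\sqrt2)$. Its other entries have modulus at most $\frac32\,10^{-|k-l|}$, and these sum to less than $\frac13$ in each row. The matrix is strictly diagonally dominant, hence nonsingular. □

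One might hope to obtain Corollary 2.1 just by varying $\alpha$ in (2). The usual monotone cycles do not achieve this. The error matrix of (2) is

$$M(\alpha)=I-(1-\mathrm i)\alpha(\alpha I+T)^{-1}(\alpha I+W)^{-1}A.$$

For scalars $W=T=\lambda$ it equals $1-f_\alpha(\lambda)$, where $f_\alpha(\lambda)=2\alpha\lambda/(\alpha+\lambda)^2$.

**Proposition 2.3** *Let $\tau\ge1$, $g=0.95$, and*

$$W=\begin{pmatrix}1&g\tau\\ g\tau&\tau^2\end{pmatrix},\qquad T=\begin{pmatrix}1&-g\tau\\ -g\tau&\tau^2\end{pmatrix}.$$

*These matrices satisfy the hypothesis of Corollary 2.1 with $\chi=39$, and their spectra lie in $[\frac1{20},2\tau^2]$. There is an absolute constant $c_0>0$ with the following property. Suppose that the positive shifts $\alpha_1,\dots,\alpha_N$ are monotone, that $N\le c_0\tau$, and that $\prod_k(1-f_{\alpha_k})\le\frac12$ on this interval. Then $M(\alpha_N)\cdots M(\alpha_1)$ has spectral radius greater than $\frac32$.*

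*Proof* Let $D=\operatorname{diag}(1,\tau)$. Both matrices lie between $(1-g)D^2$ and $(1+g)D^2$, which proves the first assertion. Put

$$\widehat W=D^{-1}WD^{-1},\quad\widehat T=D^{-1}TD^{-1},\quad Z=\begin{pmatrix}1&-\mathrm ig\\-\mathrm ig&1\end{pmatrix},\quad\Theta=\operatorname{diag}\Big(\frac\alpha{\alpha+1},\frac\alpha{\alpha+\tau^2}\Big).$$

Direct substitution gives

$$DM(\alpha)D^{-1}=I-2\big(\Theta+(I-\Theta)\widehat T\big)^{-1}\Theta(I-\Theta)\big(\Theta+\widehat W(I-\Theta)\big)^{-1}Z.$$

The two inverted matrices have determinant at least $\nu:=1-g^2$. Hence the right side is a Lipschitz function of $(\Theta_{11},\Theta_{22})\in[0,1]^2$.

If $\alpha\le\tau$, replace $\Theta_{22}$ by 0. If $\alpha>\tau$, replace $\Theta_{11}$ by 1. Up to an error $O(1/\tau)$, the matrix becomes $I-f_\alpha(\nu)\Pi_1$ or $I-f_\alpha(\tau^2)\Pi_2$, respectively, where

$$\Pi_1=\frac1\nu\begin{pmatrix}1\\ g\end{pmatrix}\begin{pmatrix}1&-g\end{pmatrix}Z,\qquad\Pi_2=\begin{pmatrix}0\\1\end{pmatrix}\begin{pmatrix}0&1\end{pmatrix}Z.$$

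These are rank-one projections, and $\operatorname{tr}(\Pi_1\Pi_2)=-2g^2/\nu<-18.5$.

By monotonicity, the factors of each type occur consecutively. Their product is $(I-t_2\Pi_2)(I-t_1\Pi_1)$, or the same in reverse order, with $t_1,t_2\in[0,1]$. Every product of consecutive factors has this form and is uniformly bounded. The total error of the replacements is therefore $O(N/\tau)$.

We have $f_\alpha(\nu)\le2/\tau$ for $\alpha>\tau$, and $f_\alpha(\tau^2)\le2/\tau$ for $\alpha\le\tau$. So the assumption on the scalar product gives $t_1,t_2\ge0.49$ when $c_0$ is small. The trace of the cycle is

$$2-t_1-t_2-\frac{2g^2}\nu t_1t_2+O(N/\tau).$$

The main term is less than $-3.4$. For small $c_0$ the trace has modulus greater than 3, so one of the two eigenvalues has modulus greater than $\frac32$. □

## 3 Implementation aspects

Both preconditioners are real and are applied recursively, without being formed. They use only $O(\log\kappa)$ distinct shifts $2^k\mu$, so factorizations can be reused. The $d$ solves in a product with $Y_\alpha$ are independent of one another.

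By (7), the sweep preconditioner is symmetric positive definite for every $m\ge1$, whether or not the hypotheses hold. It can therefore be used with a small $m$ inside GMRES, or inside the conjugate gradient method when $T=0$. The values of $m$ for which we prove the bounds have not been optimized and can be very large.

Sometimes a spectrally equivalent splitting that satisfies both hypotheses is explicitly available, and its split solves are equally cheap. One should then apply the sweep to that splitting, in the spirit of [13]. The nested method covers the case in which only solves with the given summands are available.

## 4 Model problems

### 4.1 Example descriptions

We measure lengths in mesh widths. Let $V:\mathbb Z^q\to[0,\infty]$, and suppose that $\Omega=\{V<\infty\}$ is a nonempty subset of $\{1,\dots,N\}^q$. Vectors on $\Omega$ are extended by zero, with the convention $\infty\cdot0=0$. Write $\partial_ju(x)=u(x+e_j)-u(x)$. Given coefficients $1\le a_j(x)\le\Lambda$ on $\mathbb Z^q$, define $d=q+1$ matrices by

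$$\|u\|^2_{A_j}=\sum_xa_j(x)|\partial_ju(x)|^2\quad(1\le j\le q),\qquad\|u\|^2_{A_{q+1}}=\sum_xV(x)|u(x)|^2.\tag{15}$$

Each split solve consists of tridiagonal or diagonal systems and costs $O(n)$ operations. We can take $\mu=N^{-2}$ and $L=4q\Lambda$.

Let $\Box(x,\ell)=\{y\in\mathbb Z^q:|y-x|_\infty\le\ell\}$ and $g_\ell=\min\{1,\ell^2V\}$. For $\theta>0$, we call $V$ *$\theta$-thick* if, for every integer $\ell\ge1$,

$$g_\ell(x)=1\quad\Longrightarrow\quad\operatorname*{avg}_{y\in\Box(x,\ell)}g_\ell(y)\ge\theta.\tag{16}$$

*Example 4.1* Consider the $(2q+1)$-point discretization of $-\sum_j\partial_{x_j}(c_j\partial_{x_j}u)$ on a bounded Lipschitz domain, with mesh size $h$ and zero values at the grid points outside the domain. Assume that $\operatorname{Re}c_j>0$, that $\operatorname{Im}c_j\ge0$, and that $a_j=\operatorname{Re}c_j+\operatorname{Im}c_j$ lies in $[1,\Lambda]$. After scaling by $h^2$, the matrix $S$ has the splitting (15), with $V=0$ inside the domain. Real coefficients give the classical setting of ADI.

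*Example 4.2* Consider $-\Delta u+\mathrm i\omega\mathbf 1_Du$ on a cube with Dirichlet conditions, where $D$ is the closure of a Lipschitz subdomain and $\omega>0$ is arbitrary. Here $W=A_1+\dots+A_q$ and $T=A_{q+1}$, with $V=h^2\omega\mathbf 1_D$ inside the cube. The MHSS sub-systems are solved by fast sine transforms and by diagonal scaling.

In both examples $V$ is thick, with $\theta$ independent of $h$ and $\omega$. Indeed, $\{g_\ell=1\}$ is either the exterior of the domain or its union with $D$. By the Lipschitz property, a cube centered in this set contains a ball of comparable radius lying in the set, up to the scale of the domain. In larger cubes the exterior occupies a fixed fraction. In cubes of a bounded number of mesh widths the center alone suffices.

### 4.2 Convergence results

**Theorem 4.1** *Let $V$ be $\theta$-thick.*

(a) *The splitting (15) satisfies (H1).*

(b) *If, in addition, $|\partial_ja_j|\le\Lambda/N$ for $1\le j\le q$, then it satisfies (H2).*

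*The constants $\chi,\rho,s$ depend only on $q,\theta,\Lambda$. The same conclusions hold for the two-term splitting into $A_1+\dots+A_q$ and $A_{q+1}$.*

*Proof* The symbol $\lesssim$ hides constants depending only on $q,\theta,\Lambda$.

Let $\delta(x)$ be the least integer $\ell\ge1$ such that $\Box(x,\ell)$ contains a point with $g_\ell=1$. If $\delta(x)\le\ell$, then (16) shows that $g_\ell$ has average at least $2^{-q}\theta$ on $\Box(x,2\ell)$. By the triangle inequality, every function $w$ on $\mathbb Z^q$ then satisfies

$$|w(x)|\lesssim\operatorname*{avg}_{y\in\Box(x,2\ell)}\big(g_\ell(y)|w(y)|+|w(y)-w(x)|\big)\qquad\text{if }\delta(x)\le\ell.\tag{17}$$

(a) By Proposition 2.1(a), we may assume $a_j=1$. Fix $u$ and put $E=\|u\|^2_{Y_\alpha}$. By (4), it suffices to find $v$ supported in $\Omega$ with

$$\alpha\|u-v\|^2+\|v\|_S^2\lesssim E.\tag{18}$$

If $\alpha\ge1$, take $v=\alpha u/(\alpha+V)$. Then $\alpha\|u-v\|^2+\sum Vv^2\le E$. For $j\le q$ we have $A_j\preceq4I$, hence $A_j\preceq5\varphi_\alpha(A_j)$. So $\|\partial_jv\|^2\le2\|\partial_ju\|^2+8\|u-v\|^2\lesssim E$, which proves (18).

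If $\alpha<1$, we may assume that $\alpha=\ell^{-2}$ for an integer $\ell$, at the cost of a factor 4. Allowing all square-summable functions on $\mathbb Z^q$ in the minimum (4) can only lower it. On the whole lattice the operators $\partial_j^T\partial_j$ commute. Scalar subadditivity therefore gives a function $w$ on $\mathbb Z^q$ with

$$\alpha\|u-w\|^2+\|\nabla w\|^2\le E.$$

Since $\alpha g_\ell=\min\{\alpha,V\}$, we have $\alpha\sum g_\ell u^2\le2E$, and hence $\alpha\sum g_\ell w^2\le6E$. Square (17) and sum over $x$. Using $\|w(\cdot+z)-w\|\lesssim\ell\|\nabla w\|$ for $|z|_\infty\le2\ell$, we find

$$\alpha\sum_{\delta(x)\le\ell}w(x)^2\lesssim E.\tag{19}$$

Let $F=\{g_\ell=1\}$, $\zeta=\min\{1,\operatorname{dist}_\infty(\cdot,F)/\ell\}$ and $v=\zeta w$. Then $v$ vanishes on $F$, so it is supported in $\Omega$, and $\sum Vv^2\le\alpha\sum g_\ell w^2$. The functions $1-\zeta$ and $\partial_j\zeta$ are supported in $\{\delta\le\ell\}$, and $|\partial_j\zeta|\le1/\ell$. The product rule and (19) now give (18).

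(b) We first prove the Hardy inequality

$$\|u/\delta\|\lesssim\|u\|_S\tag{20}$$

by the maximal function method of [14].

Use (17) with $w=u$ and $\ell=\delta(x)$. In the first term, $g_\ell|u|\le\ell\sqrt V|u|$. For the second term, join $x$ to each $y\in\Box(x,2\ell)$ by a shortest lattice path that stays within bounded distance of the segment $[x,y]$. A point $x+z$ lies on a fraction $O((1+|z|)^{1-q})$ of these paths. Summing over dyadic shells gives

$$\operatorname*{avg}_{y\in\Box(x,2\ell)}|u(y)-u(x)|\lesssim\sum_{|z|_\infty\le2\ell}\frac{|\nabla u(x+z)|}{(1+|z|)^{q-1}}\lesssim\ell\,\mathcal M(|\nabla u|)(x),$$

where $\mathcal M$ is the Hardy–Littlewood maximal operator on $\mathbb Z^q$. Thus $|u|/\delta\lesssim\mathcal M(|\nabla u|+\sqrt V|u|)$. Since $\mathcal M$ is bounded on square-summable functions, (20) follows.

By Proposition 2.1(b), it remains to show that $u^TQu\lesssim\|u\|_S^2$. The spectral theorem and (4) give

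$$u^TQu=\frac2\pi\int_0^\infty k(t)\,dt,\qquad k(t)=\min_v\Big(\|u-v\|^2+t^{-2}\sum_{j=1}^{q+1}\|A_jv\|^2\Big).\tag{21}$$

For $v$ supported in $\Omega$ and $j\le q$, we have $\|\partial_jv\|\le(N+1)\|\partial_j^2v\|$. The assumption on $a_j$ then yields

$$\|A_jv\|\le\Lambda\|\partial_j^2v\|+\Lambda N^{-1}\|\partial_jv\|\le3\Lambda\|\partial_j^2v\|.$$

For $t\ge1$, take $v=u\mathbf 1_{V\le t}$. Since $\|\partial_j^2v\|\le2\|\partial_ju\|+4\|u-v\|$, we get

$$k(t)\lesssim\|\min\{1,V/t\}\,u\|^2+t^{-2}\|\nabla u\|^2.\tag{22}$$

For $t<1$, let $\ell=\lfloor t^{-1/2}\rfloor$. Let $\Phi$ be convolution with the product of triangular probability kernels whose symbol is

$$\widehat\Phi(\xi)=\prod_{j=1}^q\Big(\frac{\sin(\ell\xi_j/2)}{\ell\sin(\xi_j/2)}\Big)^2.$$

This kernel is supported in $\Box(0,\ell)$. With $\lambda(\xi)=\sum_j4\sin^2(\xi_j/2)$, we have

$$|1-\widehat\Phi|+4t^{-1}\sin^2(\xi_j/2)\,\widehat\Phi\lesssim\min\{1,\lambda/t\}.$$

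Take $v=\Phi(u\mathbf 1_{\delta>\ell})$. If $\delta(y)>\ell$, then $V<(\delta(y)-1)^{-2}\le4\delta(y)^{-2}$ throughout $\Box(y,\ell)$. Hence $v$ is supported in $\Omega$, and

$$\|Vv\|\le4\|\delta^{-2}u\mathbf 1_{\delta>\ell}\|.$$

In the other terms of $k(t)$ write $v=\Phi u-\Phi(u\mathbf 1_{\delta\le\ell})$ and use the bound on the symbol. Because $\delta\le\ell$ is equivalent to $t\le\delta^{-2}$, we obtain

$$k(t)\lesssim\|\min\{1,\lambda/t\}\,\widehat u\|^2+\|\min\{1,\delta^{-2}/t\}\,u\|^2.\tag{23}$$

Insert (22) and (23) into (21), and use $\int_0^\infty\min\{1,a/t\}^2dt=2a$. Together with (20), this gives

$$u^TQu\lesssim\sum Vu^2+\|\nabla u\|^2+\|u/\delta\|^2\lesssim\|u\|_S^2.$$

Finally, let $X=A_1+\dots+A_q$. Then $\sum_{j\le q}\varphi_\alpha(A_j)\preceq q\,\varphi_\alpha(X)$ and $X^2\preceq q\sum_{j\le q}A_j^2$. These inequalities transfer (H1) and the hypothesis of Proposition 2.1(b) to the two-term splitting. □

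Theorems 2.1, 2.2 and 4.1 give the following counts.

**Corollary 4.1** *Let $h\le\frac12$, and fix the domains and the bounds on the coefficients.*

(a) *Example 4.1 can be solved with $O((\log(1/h))^p)$ split solves per digit, where $p$ does not depend on $h$. If each $a_j$ is Lipschitz in the variable $x_j$, uniformly in the other variables, then $O(\log(1/h))$ split solves per digit suffice.*

(b) *Example 4.2 can be solved with $O(\log(1/h))$ solves per digit with matrices $\alpha I+W$ and $\alpha I+T$, uniformly in $\omega$.*

For Example 4.2, the bound in [5] gives $O(1/h)$ solves of the same kind. For Example 4.1 with Lipschitz coefficients, the count has the order that classical ADI attains for the Laplacian on a rectangle.

## 5 Concluding remarks

Logarithmic solve counts for splitting methods do not require commuting summands. They follow from (H1) and (H2), which allow nonrectangular domains, nonseparable coefficients, strong absorption and more than two directions. Condition (H1) alone is stable under spectral equivalence and still gives a polylogarithmic count.

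These are asymptotic results in exact arithmetic. We have reported no numerical experiments and claim no advantage over multigrid on the model problems. Three questions remain open:

1. Must the exponent in Theorem 2.2 grow with $\chi$?
2. Do the classical MHSS and Peaceman–Rachford recurrences attain a logarithmic count under both hypotheses? Proposition 2.3 assumes only (H1).
3. How accurate must inexact split solves be for the bounds to persist?

## References

1. Arjevani Y, Shamir O (2015) Communication complexity of distributed convex learning and optimization. Adv Neural Inf Process Syst 28
2. Attouch H, Baillon J-B, Théra M (1994) Variational sum of monotone operators. J Convex Anal 1:1–29
3. Axelsson O, Kucherov A (2000) Real valued iterative methods for solving complex symmetric linear systems. Numer Linear Algebra Appl 7:197–218
4. Axelsson O, Vassilevski PS (1989) Algebraic multilevel preconditioning methods I. Numer Math 56:157–177
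5. Bai Z-Z, Benzi M, Chen F (2010) Modified HSS iteration methods for a class of complex symmetric linear systems. Computing 87:93–111
6. Bai Z-Z, Benzi M, Chen F (2011) On preconditioned MHSS iteration methods for complex symmetric linear systems. Numer Algorithms 56:297–317
7. Bai Z-Z, Golub GH, Ng MK (2003) Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems. SIAM J Matrix Anal Appl 24:603–626
8. Birkhoff G, Varga RS (1959) Implicit alternating direction methods. Trans Am Math Soc 92:13–24
9. Bramble JH, Pasciak JE, Xu J (1991) The analysis of multigrid algorithms with nonnested spaces or noninherited quadratic forms. Math Comput 56:1–34
10. Brenner SC (2004) Convergence of nonconforming V-cycle and F-cycle multigrid algorithms for second order elliptic boundary value problems. Math Comput 73:1041–1066
11. Chen L, Wei J (2023) Accelerated gradient and skew-symmetric splitting methods for a class of monotone operator equations. arXiv:2303.09009
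12. Dereziński M, Epperly EN, Meyer RA (2026) The matrix-vector complexity of $Ax=b$. arXiv:2602.04842
13. Gunn JE (1965) The solution of elliptic difference equations by semi-explicit iterative techniques. SIAM J Numer Anal 2:24–45
14. Hajłasz P (1999) Pointwise Hardy inequalities. Proc Am Math Soc 127:417–423
15. Ichinose T, Neidhardt H, Zagrebnov VA (2004) Trotter–Kato product formula and fractional powers of self-adjoint generators. J Funct Anal 207:33–57
16. Lu T, Neittaanmäki P, Tai X-C (1991) A parallel splitting up method and its application to Navier–Stokes equations. Appl Math Lett 4:25–29
17. Peaceman DW, Rachford HH (1955) The numerical solution of parabolic and elliptic differential equations. J Soc Ind Appl Math 3:28–41
18. Pearcy C (1962) On convergence of alternating direction procedures. Numer Math 4:172–176
19. Pisier G (1992) Interpolation between $H^p$ spaces and noncommutative generalizations I. Pac J Math 155:341–368
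20. Šneĭberg IJa (1974) Spectral properties of linear operators in interpolation families of Banach spaces. Mat Issled 9:214–229
21. Widlund OB (1966) On the rate of convergence of an alternating direction implicit method in a noncommutative case. Math Comput 20:500–515
22. Xu J (1996) The auxiliary space method and optimal multigrid preconditioning techniques for unstructured grids. Computing 56:215–235
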